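\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\claim}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Hearing a generic Gaussian-noise neuronal network from its Maximum Entropy potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discrete-time networks of $N$ threshold neurons with Gaussian noise and synaptic delays up to $D$. They have $p=N^2D+N$ weights and biases. We ask what a Maximum Entropy model fitted to the stationary spike statistics reveals about these parameters. The constraints may be any spike monomials of degree at most $k$ and range at most $R$, no two being time translates, provided that $2^{N-k}\ge 16p(R+D)^2$. For all networks outside a closed set of measure zero, we prove a threshold in the \textit{number} of constraints. Fewer than $p$ constraints imply no polynomial relation among the parameters. Any $p+1$ constraints single out the network among all those with the same $N$ and $D$, up to the relabelings and spike--silence exchanges that leave each constraint unchanged. In particular, for $N\ge\max(23,6D+1)$, the Ising model determines no synaptic weight of a generic network, whereas the memoryless triplet model determines every weight, with its direction and its delay.
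\end{abstract}

\maketitle

A multi-electrode recording shows when neurons fire, but not how they are wired. Two kinds of models are used to interpret it. Neuro-mimetic models express the probability of the next spike in terms of synaptic weights, stimulus and past activity \cite{brillinger,cessac}. Maximum Entropy (MaxEnt) models \cite{jaynes} retain a list of measured averages and assume nothing else. The list may consist of firing rates and synchronous pairs, which gives the Ising model \cite{schneidman,shlens}. It may also include larger synchronous groups \cite{ganmor} or delayed events \cite{marre,vasquez}. The fitted coefficients are commonly read as a ``functional connectivity'', and they have been compared with the couplings of neuro-mimetic models fitted to the same data \cite{cocco}.

Cofr\'e and Cessac \cite{cofre} used periodic orbits to compute the exact MaxEnt potential of a given network. They observed that its exponentially many coefficients depend on few structural parameters, so that they must be highly redundant. They also found no simple relation between Ising couplings and synapses. An experiment raises the converse question, for a potential with few terms. How many constraints, and which ones, are needed to recover the network?

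We answer this question for generic networks with Gaussian noise and $p$ parameters, when $N$ is large compared with the degree of the constraints and with the logarithms of their range and of the delays. It does not matter which constraints are chosen. Fewer than $p$ determine no parameter, and any $p+1$ determine all of them, up to the obvious symmetries. The constraints may ignore most of the neurons, and they may ignore time altogether.

The closest earlier work is that of Dettmer, Nguyen and Berg \cite{dettmer}; see also \cite{dettmerberg,review}. They noted that equal-time pair correlations are too few to fix the couplings of an asymmetric Ising model, and they reconstructed these couplings from three-spin correlations by approximate and numerical methods. We know of no earlier proof of global uniqueness for such a reconstruction. Unrecorded neurons have been treated by inference algorithms and effective interactions \cite{tyrcha,brinkman}. Uniqueness theorems are known for deterministic recurrent networks, given their whole input--output map \cite{albertini}, and for generic hidden Markov models, given the law of long blocks \cite{allman}. Sontag \cite{sontag} showed that $2p+1$ \textit{generically chosen} experiments suffice for an analytic model with $p$ parameters. Here the measurements are prescribed, so that a different argument is needed. Ours combines the method of Ax in functional transcendence \cite{ax} with periodic orbits, whose use in this context we take from \cite{cofre}.

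\medskip

The network has $N$ neurons and memory depth $D\ge1$. We write $\omega_i(t)=1$ if neuron $i$ fires at time $t$, and $\omega_i(t)=0$ otherwise. A \textit{pattern} is an element of $\{0,1\}^N$. A \textit{history} $x$ is the list of the last $D$ patterns, $x_j(d)$ being the state of neuron $j$ at $d$ steps in the past. Histories have $n=ND$ bits and form a set $\cX$. Given the history $x$, the neurons fire independently, and neuron $i$ does so with probability $g(u_{i,x})$, where
\begin{equation}\label{field}
u_{i,x}(\theta)=b_i+\sum_{j=1}^N\sum_{d=1}^D W_{ij}(d)\,x_j(d).
\end{equation}
We call the $u_{i,x}$ the \textit{fields}. The vector $\theta=(W,b)$ ranges over $\bR^p$, with $p=N^2D+N$. No symmetry or smallness is imposed on it. The bias $b_i$ accounts for the threshold and for a constant stimulus. All transition probabilities are positive, so there is a unique stationary law $\mu_\theta$.

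A \textit{monomial} is a nonempty product of distinct variables $\omega_i(t)$. Its degree is the number of factors, and its range is the number of time steps it spans. A \textit{set of constraints} is a nonempty set $\cS$ of monomials of degree at most $k$ and range at most $R$, no two of which are time translates of each other. These are the canonical monomials of \cite{cofre}. We put
\begin{equation}
M(\theta)=\big(\mu_\theta[m]\big)_{m\in\cS}.
\end{equation}
The MaxEnt model is the stationary process of largest entropy rate having these averages. Its potential has the form $\sum_{m\in\cS}h_m m$. The model is determined by $M(\theta)$ and reproduces $M(\theta)$. The fitted potential therefore carries exactly the same information about the network as $M(\theta)$.

We make two assumptions. (i) The firing function is
\begin{equation}\label{g}
g(u)=\varepsilon\,\Phi(u)+\frac{1-\varepsilon}{1+e^{-u}},\qquad 0<\varepsilon\le 1,
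\end{equation}
where $\Phi$ is the standard normal distribution function and $\varepsilon$ is fixed. The main case is $\varepsilon=1$, a threshold neuron with Gaussian noise. Smaller values come as close as one wishes to the logistic neuron. (ii) The network is large enough:
\begin{equation}\label{large}
2^{N-k}\ \ge\ 16\,p\,(R+D)^2 .
\end{equation}

One ambiguity is unavoidable. Let $\Gamma$ be the finite group generated by relabeling neurons and by \textit{complementing} a neuron, $\omega_i\to1-\omega_i$. Since $g(-u)=1-g(u)$, each $\gamma\in\Gamma$ acts linearly on $\theta$, and $\mu_{\gamma\theta}[m]=\mu_\theta[m\circ\gamma]$. Let $\Gamma_\cS$ consist of those $\gamma$ for which $m\circ\gamma$ is a time translate of $m$ for every $m\in\cS$. Its elements do not change $M$. If $\cS$ contains all the firing rates $\omega_i(0)$, then $\Gamma_\cS$ is trivial.

\claim{Theorem.} \textit{Assume (\ref{g}) and (\ref{large}). For every set of constraints $\cS$ there is a closed set of Lebesgue measure zero in $\bR^p$ such that the following holds for every $\theta$ outside it.}

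(a) \textit{If $|\cS|<p$, the networks $\theta'$ with $M(\theta')=M(\theta)$ form, near $\theta$, an analytic manifold of dimension $p-|\cS|$. No nonconstant polynomial in the weights and biases is constant on a neighborhood of $\theta$ in this manifold.}

(b) \textit{If $|\cS|\ge p$, the derivative of $M$ at $\theta$ is injective.}

(c) \textit{If $|\cS|\ge p+1$, then for every $\theta'\in\bR^p$ we have $M(\theta')=M(\theta)$ if and only if $\theta'\in\Gamma_\cS\,\theta$.}

\medskip

Why should only the number of constraints matter? The idea is to treat the $N2^n$ firing probabilities as free variables. A \textit{table} is an arbitrary array $z=(z_{i,x})$ with entries in $[0,1]$. It defines a Markov chain on $\cX$ in which, after the history $x$, the neurons fire independently with probabilities $z_{i,x}$. If this chain has a single closed class, it has a unique stationary law $\mu_z$. By the Markov chain tree theorem, the averages $\bar M(z)=(\mu_z[m])_{m\in\cS}$ are given by one rational map of $z$, which is regular at every such table. We have $M(\theta)=\bar M(z)$ for $z_{i,x}=g(u_{i,x}(\theta))$.

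Tables include all deterministic dynamics, so $\bar M$ can be analyzed with periodic orbits. Networks fill only a thin subset of the tables. Our first step shows that this subset is transcendental enough for the difference not to matter.

We call \textit{piece} an analytic submanifold $Z$ of a Euclidean space which is analytically diffeomorphic to an open ball. We write $\nu$ for its dimension, and $\tau$ for the transcendence degree over $\bC$ of the coordinate functions restricted to $Z$.

\claim{Lemma 1.} \textit{Let $v_1,\dots,v_q$ be real linear forms which are nonconstant on a piece $Z$, no two being equal or opposite on $Z$. Then the functions $g(v_1),\dots,g(v_q)$ on $Z$ have transcendence degree at least $q-(\tau-\nu)$ over $\bC$.}

\medskip
This is a statement of Ax--Schanuel type for the error function. The method is that of \cite{ax}; general differential versions are developed in \cite{bcfn}. We use one classical fact \cite[Proposition 4]{rosenlicht}. Suppose that $\sum_j c_j\,\dd f_j/f_j+\dd f=0$ in the K\"ahler differentials of a field extension of $\bC$, where the $c_j\in\bC$ are linearly independent over $\bQ$. Then every $f_j$ lies in $\bC$.

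\textit{Proof.} Let $\bK$ be the fraction field of the complex-valued analytic functions on $Z$, and let $\Omega$ be the $\bK$-vector space of its K\"ahler differentials over $\bC$. Elements of $\bK$ are algebraically independent if and only if their differentials in $\Omega$ are linearly independent. A chart of $Z$ gives derivations $\partial_1,\dots,\partial_\nu$ of $\bK$, whose common constants are $\bC$. Each gives a contraction $\iota_\partial:\dd f\mapsto\partial f$ and a Lie derivative $\iota_\partial\dd+\dd\iota_\partial$. Call a form \textit{flat} if all these Lie derivatives annihilate it. Flat forms that are dependent over $\bK$ are dependent over $\bC$. Indeed, take a shortest relation, normalize one coefficient to $1$, and apply the Lie derivatives.

For a real analytic function $w$ put $\eta(w)=\dd e^w/e^w-\dd w$. This form is closed and is annihilated by the contractions, so it is flat. It is $\bQ$-linear in $w$ and vanishes when $w$ is constant. Let $w_1,\dots,w_r$ be a basis, modulo constants, of the $\bQ$-span of all the $v_a$ and $v_a^2$. The forms $\eta(w_j)$ are independent over $\bK$. Otherwise they would satisfy a relation with constant coefficients. Expanding these coefficients in a basis over $\bQ$ and using the fact above, we would obtain a nontrivial integer combination of the $w_j$ which is constant.

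Now put $E_a=\Phi'(v_a)$, $G_a=\Phi(v_a)$ and
\begin{equation}
\alpha_a=\eta(-v_a^2/2)=\frac{\dd E_a}{E_a}+v_a\,\dd v_a,\qquad
\beta_a=\dd G_a-E_a\,\dd v_a-G_a\alpha_a .
\end{equation}
Each $\alpha_a$ is a nonzero rational combination of the $\eta(w_j)$. Moreover $\alpha_a=\alpha_{a'}$ if and only if $v_a^2-v_{a'}^2$ is constant. The contractions annihilate $\beta_a$, and a direct computation gives $\dd\beta_a=\alpha_a\wedge\beta_a$. Hence $\beta_a$ is flat.

We claim that the $r+q$ forms $\eta(w_j),\beta_a$ are independent over $\bK$. If they are not, the space $\mathcal R$ of those $c\in\bC^q$ for which $\sum_a c_a\beta_a$ lies in the $\bK$-span of the $\eta(w_j)$ is nonzero. For $c\in\mathcal R$, flatness shows that $\sum_a c_a\beta_a$ is a combination of the $\eta(w_j)$ with constant coefficients. It is therefore closed, that is,
\begin{equation}\label{wedge}
\sum_a c_a\,\alpha_a\wedge\beta_a=0 .
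\end{equation}
Choose a $\bK$-linear form $\lambda$ on $\Omega$ which takes rational values on the $\eta(w_j)$ and separates the distinct $\alpha_a$. Contracting (\ref{wedge}) with $\lambda$ shows that $(\lambda(\alpha_a)c_a)_a\in\mathcal R$. So $\mathcal R$ is invariant under this diagonal matrix, and it contains an eigenvector $c$. On the support of $c$, all the $\alpha_a$ equal one form $\alpha$. By (\ref{wedge}), $\sum_a c_a\beta_a=c_0\alpha$, and $c_0$ is constant by flatness.

Renumber so that $c_1\ne0$, and write $v=v_1$. On the support of $c$, each ratio $\rho_a=E_a/E_1$ is constant, and for $a\ne1$ the difference $v_a^2-v^2$ is a nonzero constant. With $H=(c_0+\sum_a c_aG_a)/E_1$, the relation $\sum_a c_a\beta_a=c_0\alpha$ becomes
\begin{equation}\label{ode}
\dd H=\Big(vH+c_1+\sum_{a\ne1}c_a\rho_a\frac{v}{v_a}\Big)\dd v .
\end{equation}
Thus $H$ is algebraic over $\bC(v)$. For $a\neq1$ in the support of $c$, the element $v/v_a$ is not in $\bC(v)$ although its square is, so its trace to $\bC(v)$ vanishes. Traces commute with $\dd/\dd v$. The normalized trace of (\ref{ode}) therefore gives a rational function $h$ with $h'-vh=c_1\ne0$. This is impossible: a pole of $h$ would produce a pole on the left, and a nonzero polynomial would produce positive degree. The claim follows.

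Let $K_0$ be the field generated over $\bC$ by the coordinates, the $e^{w_j}$, the $e^{v_a}$ and the $E_a$. Its transcendence degree is at most $\tau+r$. Consider the span of the differentials of $K_0(G_1,\dots,G_q)$. The $\nu$ contractions map it onto $\bK^\nu$, and their common kernel contains our $r+q$ independent forms. So its dimension is at least $\nu+r+q$. Hence the $G_a$ have transcendence degree at least $q-(\tau-\nu)$ over $K_0$. Since $g(v_a)\in\varepsilon G_a+K_0$ and $\varepsilon\neq0$, the same is true of the $g(v_a)$.\done

The fields (\ref{field}) are nonzero linear forms in $\theta$, and no two are equal or opposite. Taking for $Z$ a ball of $\bR^p$, where $\tau=\nu$, we obtain a consequence that will be used several times:
\begin{equation}\label{free}
\text{the $N2^n$ functions $g(u_{i,x}(\theta))$ are algebraically independent on every ball of $\bR^p$.}
\end{equation}

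We next need to know that distinct constraints are independent as functions of the table. This remains true when one may vary only a part of the response of one neuron. We shall use the standard fact that a nonzero multilinear polynomial of degree at most $k$ is nonzero on at least a fraction $2^{-k}$ of a Boolean cube.

\claim{Lemma 2.} \textit{Let $s=|\cS|\le p+1$, let $i$ be a neuron, and let $X\subset\cX$ contain at least a quarter of the histories. Then some $s\times s$ minor of the matrix $(\partial\bar M_m/\partial z_{i,x})_{m\in\cS,\,x\in X}$ is a nonzero rational function of $z$.}

\medskip
\textit{Proof.} Regard each $m\in\cS$ as a function of a window of $R$ consecutive patterns. A \textit{fork} is a pair of words of patterns
\begin{equation}
A\,x\,y\,B\,C\qquad\text{and}\qquad A\,x\,y'B'C .
\end{equation}
Here $A$ and $C$ have length $R-1$, the history $x\in X$ is written in chronological order, and $B,B'$ have length $R$. The patterns $y,y'$ differ only at neuron $i$, with $y_i=0$ and $y'_i=1$. A fork involves $\ell=4R+D$ patterns. For $F$ in the linear span of $\cS$, let $\delta(F)$ be the sum of $F$ over the windows of the second word, minus the same sum for the first.

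We construct $s$ forks, with $s\ell$ distinct patterns in all, whose linear forms $\delta_1,\dots,\delta_s$ are independent. Since $s\le2p$, condition (\ref{large}) gives
\begin{equation}\label{room}
(R+D)\,s\ell\le 2^{N-k-1}.
\end{equation}
Suppose that fewer than $s$ forks have been chosen, and take $F\ne0$ annihilated by their linear forms. The fraction of histories containing a repeated or already used pattern is at most $Ds\ell\,2^{-N}<1/4$. So we can choose $x\in X$ with new, distinct patterns, and then choose $y,y',A,B,C$ likewise.

Now $\delta(F)$ is a polynomial of degree at most $k$ in the bits of $B'$, and it is not zero. To see this, take a monomial $m$ of maximal degree in $F$, evaluated on the window $B'$. Any other term that could cancel it would come from a monomial of $F$ of the same degree, placed entirely inside $B'$. That monomial would be a time translate of $m$, which is excluded. Hence $\delta(F)\neq0$ for at least a fraction $2^{-k}$ of the words $B'$. A fraction at most $Rs\ell\,2^{-N}<2^{-k}$ of these words contain a repeated or used pattern. A suitable $B'$ therefore exists, which completes the induction.

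Join the $s$ forks end to end in a ring, and let $x_1,\dots,x_s$ be their histories. Define a deterministic table in which the next pattern depends only on the latest one. A pattern of the ring is followed by its successor, the first branch being taken at each fork. Any other pattern is followed by one fixed pattern of the ring. Then release the $s$ entries $z_{i,x_a}$, letting them vary in $(0,1)$.

The chain has a single closed class. It goes around the ring in a fixed time $L$, and takes the second branch of fork $a$ with probability $z_{i,x_a}$. No window meets the branches of two different forks, so
\begin{equation}
\bar M_m=\text{constant}+\frac1L\sum_{a=1}^s z_{i,x_a}\,\delta_a(m).
\end{equation}
The minor with columns $x_1,\dots,x_s$ is nonzero at these tables.\done

Suppose now that two networks $\theta$ and $\theta'$ vary together along a piece $Z\subset\bR^p\times\bR^p$. Their firing probabilities cannot be treated as separate variables when a field of one equals, up to sign, a field of the other. How often can this happen?

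Write $u_{i,x}=u_{i,x}(\theta)$ and $u'_{j,x}=u_{j,x}(\theta')$. Say that $u_{i,x}$ is \textit{matched} if it is identically equal on $Z$ to some $\pm u'_{j,x'}$. It is convenient to use spins. Number the bits of $x$ from $1$ to $n$, and put $\xi(x)=(1,2x_1-1,\dots,2x_n-1)$, with coordinates numbered from $0$ to $n$. An invertible linear change of parameters gives $u_{i,x}=\vartheta_i\cdot\xi(x)$ with $\vartheta_i\in\bR^{n+1}$. The forms $\pm u_{i,x}$ are then exactly the $\vartheta_i\cdot\xi$ with $\xi\in\{\pm1\}^{n+1}$.

\claim{Lemma 3.} \textit{Suppose that the projection of $Z$ to the first factor is a submersion. Then one of the following holds.}

(A) \textit{For some neuron $i$, at least a quarter of the fields $u_{i,x}$ are unmatched.}

(B) \textit{After a relabeling of the neurons of $\theta'$, we have $\vartheta'_i=Q_i\vartheta_i$ on $Z$ for every $i$, where the $Q_i$ are signed permutation matrices.}

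\medskip
\textit{Proof.} Let $V_i$ and $V'_j$ be the real vector spaces of functions on $Z$ spanned by the entries of $\vartheta_i$ and of $\vartheta'_j$. The $V_i$ have dimension $n+1$, and their sum is direct. Say that $j$ \textit{copies} $i$ if $\vartheta'_j$ is a signed permutation of $\vartheta_i$. We show that a neuron $j$ which copies no neuron matches at most $\frac34 2^n$ fields of $\theta$ in all.

Put $d_i=\dim(V_i\cap V'_j)$, so that $\sum_i d_i\le n+1$. A subspace of dimension $d$ contains at most $2^d$ sign vectors, because some $d$ coordinates determine its elements. So $j$ matches at most $2^{d_i-1}$ fields of neuron $i$, and none if $d_i=0$. If every $d_i\le n$, the total is at most $2^{n-1}+1\le\frac342^n$.

Otherwise $V'_j=V_i$ for some $i$, and $\vartheta_i=Q^{\mathsf T}\vartheta'_j$ with $Q$ invertible. The field $\vartheta_i\cdot\xi$ is matched by $j$ exactly when $Q\xi$ is a sign vector. If this happens for more than three quarters of the $\xi$, each quadratic polynomial $(Q\xi)_a^2-1$ vanishes on the whole cube. Every row of $Q$ then has a single nonzero entry, equal to $\pm1$. So $j$ copies $i$, contrary to our assumption.

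If all $N$ neurons of $\theta$ are copied, we are in case (B). Suppose instead that $N_0\ge1$ of them are not copied. Their $N_02^n$ fields can be matched only by neurons that copy no neuron, and there are at most $N_0$ such neurons. At most three quarters of these fields are matched, which gives (A).\done

Case (B) contains much more than the group $\Gamma$. Each neuron may shuffle its inputs and their delays in its own way, and may even exchange its bias with a weight. Can such a shuffle go unnoticed? Periodic orbits show that a single constraint detects it.

\claim{Lemma 4.} \textit{Let $\theta'$ be obtained from $\theta$ by $\vartheta'_i=Q_i\vartheta_i$, with fixed signed permutation matrices $Q_i$. Suppose that $\mu_\theta[m]=\mu_{\theta'}[m']$ for all $\theta$ in an open set, where $m,m'$ are monomials of degree at most $k$. Then the map $\theta\mapsto\theta'$ is the complementation of a set of neurons.}

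\medskip
\textit{Proof.} Define $\kappa_i:\cX\to\cX$ and $\chi_i:\cX\to\{0,1\}$ by $Q_i\xi(x)=(-1)^{\chi_i(x)}\xi(\kappa_ix)$. Then $u'_{i,\kappa_ix}=(-1)^{\chi_i(x)}u_{i,x}$. Accordingly, to any table $z$ we associate the table $z'$ given by
\begin{equation}\label{subst}
z'_{i,\kappa_ix}=z_{i,x}\quad\text{if }\chi_i(x)=0,\qquad z'_{i,\kappa_ix}=1-z_{i,x}\quad\text{if }\chi_i(x)=1 .
\end{equation}
By (\ref{free}), $\mu_z[m]=\mu_{z'}[m']$ as rational functions of $z$.

The maps $\kappa_i$ and $\chi_i$ are affine modulo $2$, and $\kappa_i$ is a bijection. There are two possibilities. If $Q_i$ fixes coordinate $0$ up to sign, then $\chi_i$ is constant, and flipping one bit of $x$ flips one bit of $\kappa_ix$. Otherwise $x$ has one \textit{special} bit, whose flip changes $\chi_i(x)$ and all the bits of $\kappa_ix$. The flip of any other bit still changes exactly one bit of $\kappa_ix$. Call two histories \textit{adjacent} if they differ in exactly one bit or in all bits. In both cases $\kappa_i$ and its inverse preserve adjacency.

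Put $T=D+2$. Condition (\ref{large}) implies
\begin{equation}\label{room2}
NTD<2^{N-k},\qquad (NT)^2<2^N,\qquad \binom T2(n+2)\le 2^{N-5}.
\end{equation}
A \textit{periodic orbit} is a cycle of distinct histories, each obtained from the previous one by appending a pattern and dropping the oldest. Let $O$ be a periodic orbit of period at most $T$ with no two histories adjacent. \textit{Freeze} the entries $z_{i,x}$, $x\in O$, at the values $0$ or $1$ which force the chain to follow $O$. Let the other entries vary in $(0,1)$. Then $O$ is the only closed class, so $\mu_z[m]$ has a constant value $c$. Through (\ref{subst}), the entries $z'_{i,\kappa_ix}$ with $x\in O$ are frozen too. Call a history \textit{touched} if $z'$ has a frozen entry there. At most $NT$ histories are touched.

We first show that the chain $z'$ has a nonempty closed set consisting of touched histories. If not, every history leads to an untouched one. Let $y$ be a pattern that occurs in no touched history. From an untouched history the chain can emit $y$ repeatedly, and so it can reach the history $(y,\dots,y)$. Hence $z'$ has a single closed class, and $\mu_{z'}[m']=c$. Now let the $N$ entries at $(y,\dots,y)$ tend to the values that make this history absorbing. The limiting table still has a single closed class, so by continuity $c$ is the value of $m'$ on the constant spike train $y$. But at least $2^{N-k}$ patterns give the value $1$, at least $2^{N-1}$ give the value $0$, and at most $NTD$ patterns are forbidden. By (\ref{room2}), $c$ would equal both $1$ and $0$.

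Let $\mathcal C$ be such a closed set. A history of $\mathcal C$ with $f$ unfrozen entries has $2^f$ successors, all in $\mathcal C$. So $2^f\le NT$, and $f<N/2$. Suppose that $f\geq1$ for some history of $\mathcal C$. Two of its successors then differ in exactly one bit. Each has more than $N/2$ frozen entries, so some neuron $i$ is frozen at both. They are thus adjacent elements of $\kappa_iO$, which is impossible. Hence all entries are frozen on $\mathcal C$, and the chain $z'$ is forced to follow a periodic orbit $O'\subset\bigcap_i\kappa_iO$.

The orbit $O'$ also has period at most $T$ and no adjacent histories. Apply the same argument to $O'$, with the roles of $z$ and $z'$ exchanged. It shows that the frozen values force the chain $z$ to follow a periodic orbit inside $\kappa_1^{-1}O'\subset O$. That orbit can only be $O$. We conclude that
\begin{equation}\label{orbits}
\kappa_iO=O'\quad\text{for every }i .
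\end{equation}

To exploit (\ref{orbits}), take a $T$-periodic spike train with independent uniform patterns $y^t$, $t\in\mathbb Z/T\mathbb Z$. Let $x^t$ be the history preceding $y^t$. We write $x^{t+1}=x^t*y^t$, where $*$ appends a pattern and drops the oldest one. For $t\neq t'$, the history $x^t$ involves a time that $x^{t'}$ does not. So $x^t$ equals any prescribed function of $x^{t'}$ with probability at most $2^{-N}$. By (\ref{room2}), with probability at least $31/32$ the $x^t$ are distinct and pairwise nonadjacent. Then (\ref{orbits}) applies to $O=\{x^t\}$.

On this event $\kappa_i^{-1}\kappa_1x^0$ is one of the $x^t$. The probability that it equals $x^t$ for some $t\neq0$ is at most $T2^{-N}\le1/32$. So $\kappa_i$ and $\kappa_1$ agree on more than half of $\cX$. Being affine modulo $2$, they are equal. Call this common map $\kappa$, and put $\chi=(\chi_1,\dots,\chi_N)$.

On the same event, the successor of $\kappa x^0$ in $O'$ is $(\kappa x^0)*(y^0+\chi(x^0))$, with addition modulo $2$. It equals $\kappa x^t$ for some $t\ne0$, because $O'$ has period $T>1$. For $t\ne0,1$, the history $x^t$ involves a time not involved in $(x^0,y^0)$. These values of $t$ therefore have total probability at most $1/32$. Hence
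\begin{equation}\label{conj}
\kappa(x*y)=(\kappa x)*(y+\chi(x))
\end{equation}
for more than half of the pairs $(x,y)$. Both sides are affine modulo $2$, so (\ref{conj}) holds for all pairs.

If $\kappa$ had a special bit, this bit would be special for every $Q_i$. Flipping it in $x$ would change all $N$ bits of $\chi(x)$, and hence at least $N\geq2$ bits on the right of (\ref{conj}). In $x*y$ the flipped bit is either dropped or moved to a position that is not special, so at most one bit would change on the left. Thus there is no special bit, and $\chi$ is constant. Iterating (\ref{conj}) $D$ times shows that $\kappa$ adds $\chi$ to each pattern of a history. The identity $u'_{i,\kappa x}=(-1)^{\chi_i}u_{i,x}$ now says that $\theta'$ is obtained by complementing the neurons with $\chi_i=1$.\done

The four lemmas combine into a bound on the families of networks that share their constraints.

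\claim{Proposition.} \textit{Let $s=|\cS|\le p+1$. Let $Z\subset\bR^p\times\bR^p$ be a piece on which $M(\theta)=M(\theta')$, and whose projection to the first factor is a submersion. If $s>\tau-\nu$, there is $\gamma\in\Gamma$ such that $\theta'=\gamma\theta$ on $Z$. In particular $\nu=p$.}

\medskip
\textit{Proof.} In case (B) of Lemma 3, the conclusion follows from Lemma 4, applied to any $m\in\cS$ and to its relabeled version $m'$. We show that case (A) forces $s\le\tau-\nu$.

Among the fields of the two networks that are nonconstant on $Z$, choose one representative of each class up to sign. Call them $v_1,\dots,v_q$, and take all the $u_{i,x}$ among them. Put $\zeta_a=g(v_a)$. Each firing probability of $\theta'$ is a constant, some $\zeta_a$, or some $1-\zeta_a$. So $M(\theta)-M(\theta')=\Psi(\zeta)$, where $\Psi$ is a rational map with $s$ components, regular on $(0,1)^q$. Let $V\subset\bC^q$ be the Zariski closure of $\zeta(Z)$. It is irreducible, and $\Psi$ vanishes on it.

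The variable of an unmatched field $u_{i,x}$ enters $\Psi$ only through the first network. The corresponding partial derivative of $\Psi$ is $\partial\bar M/\partial z_{i,x}$. By Lemma 2 and (\ref{free}), the Jacobian of $\Psi$ has rank $s$ at some point of $\zeta(Z)$. Hence $\dim V\le q-s$. Lemma 1 gives $\dim V\ge q-(\tau-\nu)$.\done

\textit{Proof of the Theorem.} We begin with the rank of $M$. Choose $s=\min(|\cS|,p)$ of the constraints, and suppose that the map which they define has maximal rank $\rho<s$. Near a diagonal point $(\theta,\theta)$ where this rank is attained, the pairs with equal averages form a piece of dimension $\nu=2p-\rho>p$. This piece submerses onto the first factor and has $\tau-\nu\le\rho<s$, which contradicts the Proposition. So the derivative of $M$ has rank $\min(|\cS|,p)$ outside a proper analytic subset of $\bR^p$. This proves (b) and the first sentence of (a).

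Let now $s=|\cS|<p$, and let $\lambda$ be a nonzero linear form on $\bR^p$. Suppose that the gradient of $\lambda$ lies in the span of the gradients of $M$ throughout an open set where $M$ has rank $s$. Then $\lambda$ is locally a function of $M$. The piece considered above has $\nu=2p-s>p$ and satisfies $\lambda(\theta)=\lambda(\theta')$. So $\tau\le2p-1$ and $\tau-\nu<s$, which again contradicts the Proposition. Thus the map $(M,\lambda)$ has rank $s+1$ outside a proper analytic subset. We discard these subsets for the finitely many forms $u_{i,x}$ and $u_{i,x}\pm u_{j,x'}$, with $(i,x)\neq(j,x')$.

For any remaining $\theta$, let $Z\subset\bR^p$ be a small piece of its level set containing $\theta$, so that $\nu=p-s$. The $q=N2^n$ fields are nonconstant on $Z$, and no two are equal or opposite. The corresponding tables lie in a level set of $\bar M$, and $\bar M$ has rank $s$ at the table of $\theta$. Their entries therefore have transcendence degree at most $q-s$. Lemma 1 gives $\tau\ge\nu+s=p$. So the $p$ parameters are algebraically independent on $Z$, which completes (a).

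For (c), choose $p+1$ of the constraints. The pairs $(\theta,\theta')$ with equal values of these constraints form a real analytic set. Such a set is a countable union of analytic submanifolds \cite{bm}. At a point where one of them submerses onto the first factor, we have $\nu\ge p$ and $\tau-\nu\le p$, so the Proposition gives $\theta'\in\Gamma\theta$. By Sard's theorem, all the other points project to a null set. Outside that set, $M(\theta')=M(\theta)$ implies $\theta'=\gamma\theta$ for some $\gamma\in\Gamma$.

If $\gamma\notin\Gamma_\cS$, the equation $M(\gamma\theta)=M(\theta)$ defines a proper analytic subset, which we also discard. Indeed, suppose that $\mu_\theta[m\circ\gamma]=\mu_\theta[m]$ for all $\theta$. Taking $W=0$ and arbitrary firing rates shows that no factor of $m$ is complemented, so $m\circ\gamma$ is a monomial. If it were not a translate of $m$, Lemma 2 for the pair $\{m,m\circ\gamma\}$, together with (\ref{free}), would contradict the identity.

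It remains to see that the exceptional set can be taken closed. The function $g$ is Pfaffian, so the set of $\theta$ for which (c) fails is definable in an o-minimal structure \cite{wilkie}. A definable null set has dimension less than $p$, and so has its closure.\done

Let us see what this gives for the usual MaxEnt models. In each example $\theta$ is generic in the sense of the Theorem, and (\ref{large}) is assumed for the stated $k$ and $R$.

The Ising model ($k=2$, $R=1$) has $N(N+1)/2<p$ constraints. By (a), its fitted fields and couplings fix no weight $W_{ij}(d)$. Nor do they fix a symmetrized weight $W_{ij}(d)+W_{ji}(d)$, a total input $\sum_{j,d}W_{ij}(d)$, or any other nonconstant polynomial in the parameters. Each of these quantities varies among networks arbitrarily close to $\theta$ that have \textit{exactly} the same Ising model. This gives a precise form, for the fitted couplings, to the warning of \cite{cofre} about functional connectivity.

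Adding the synchronous triplets ($k=3$, $R=1$) gives $N+N(N^2-1)/6$ constraints. This number exceeds $p$ when $N>6D$, and is less than $p$ otherwise. For $N>6D$ and $N\geq23$, condition (\ref{large}) holds automatically, since
\[
16\,p\,(D+1)^2\le\tfrac{2}{27}N^3(N+5)^2\le2^{N-3}.
\]
The triplet potential then determines all the $W_{ij}(d)$ and $b_i$, with no ambiguity. Yet it is unchanged if the time bins of the recording are shuffled. For a generic network of $100$ neurons with $D\le16$, the statistics of single bins thus contain the direction and the delay of every synapse.

The pairwise model with memory ($k=2$) has $N(N+1)/2+N^2(R-1)$ constraints. It determines the network if $R\ge D+1$. If $R\le D$, it determines no weight, not even one whose delay lies within its range.

The constraints need not involve every neuron. If $2^k>p+1$, the joint law of $k$ recorded neurons in a single time bin determines the whole network, up to relabeling and complementing the unrecorded neurons. For fixed $D$, about $2\log_2N$ recorded neurons are enough. The same conclusion holds for the autocorrelogram $\mu_\theta[\omega_1(0)\omega_1(d)]$, $0\le d\le p$, of a single neuron ($k=2$, $R=p+1$).

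We can also quantify the redundancy noticed in \cite{cofre}. Take any $p+1$ constraints which include the firing rates. For a generic network they determine $\theta$, and hence all the exponentially many coefficients of its exact potential. Moreover, by (b) and (c), on any compact set of networks we have
\[
|M(\theta')-M(\theta)|\ge c\,|\theta'-\theta|,
\]
with $c>0$ depending on $\theta$, on $\cS$ and on the compact set. Least-squares fitting of the empirical averages, over a compact set containing $\theta$, therefore recovers $\theta$ with an error of order (sample size)$^{-1/2}$ in probability.

These results have limits. They concern uniqueness: we give no efficient algorithm and no lower bound on $c$, which may be very small. The values of $N$ and $D$ are taken as known. Networks with exactly vanishing weights, or with a prescribed shape of synaptic filter, form null sets, and the Theorem does not decide their case. For exactly $p$ constraints we obtain only local uniqueness. Finally, the pure logistic neuron $\varepsilon=0$ is not covered. Its firing probabilities are rational functions of the $e^{W_{ij}(d)}$ and $e^{b_i}$, so Lemma 1 fails, and we leave open whether (c) holds for it.

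The firing function entered the argument only through its analytic and Pfaffian character, its symmetry, and Lemma 1. The rest is a property of binary Markov chains and their periodic orbits. The same threshold can therefore be expected in other models of binary time series whose response functions obey a transcendence bound of this kind.

\begin{thebibliography}{99}

\bibitem{brillinger} D. R. Brillinger, Biol. Cybern. \textbf{59}, 189 (1988).

\bibitem{cessac} B. Cessac, J. Math. Biol. \textbf{62}, 863 (2011).

\bibitem{jaynes} E. T. Jaynes, Phys. Rev. \textbf{106}, 620 (1957).

\bibitem{schneidman} E. Schneidman, M. J. Berry, R. Segev and W. Bialek, Nature \textbf{440}, 1007 (2006).

\bibitem{shlens} J. Shlens \textit{et al.}, J. Neurosci. \textbf{26}, 8254 (2006).

\bibitem{ganmor} E. Ganmor, R. Segev and E. Schneidman, Proc. Natl. Acad. Sci. USA \textbf{108}, 9679 (2011).

\bibitem{marre} O. Marre, S. El Boustani, Y. Fr\'egnac and A. Destexhe, Phys. Rev. Lett. \textbf{102}, 138101 (2009).

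\bibitem{vasquez} J. C. Vasquez, O. Marre, A. G. Palacios, M. J. Berry and B. Cessac, J. Physiol. Paris \textbf{106}, 120 (2012).

\bibitem{cocco} S. Cocco, S. Leibler and R. Monasson, Proc. Natl. Acad. Sci. USA \textbf{106}, 14058 (2009).

\bibitem{cofre} R. Cofr\'e and B. Cessac, \textit{Hearing the Maximum Entropy Potential of neuronal networks}, arXiv:1309.5873; \textit{Exact computation of the Maximum Entropy Potential of spiking neural networks models}, arXiv:1405.3621.

\bibitem{dettmer} S. L. Dettmer, H. C. Nguyen and J. Berg, \textit{Network inference in the non-equilibrium steady state}, arXiv:1607.07715.

\bibitem{dettmerberg} S. L. Dettmer and J. Berg, \textit{Inferring the parameters of a Markov process from snapshots of the steady state}, arXiv:1707.04114.

\bibitem{review} H. C. Nguyen, R. Zecchina and J. Berg, \textit{Inverse statistical problems: from the inverse Ising problem to data science}, arXiv:1702.01522.

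\bibitem{tyrcha} J. Tyrcha and J. Hertz, \textit{Network inference with hidden units}, arXiv:1301.7274.

\bibitem{brinkman} B. A. W. Brinkman, F. Rieke, E. Shea-Brown and M. A. Buice, \textit{Predicting how and when hidden neurons skew measured synaptic interactions}, arXiv:1702.00865.

\bibitem{albertini} F. Albertini and E. D. Sontag, Neural Networks \textbf{6}, 975 (1993).

\bibitem{allman} E. S. Allman, C. Matias and J. A. Rhodes, Ann. Statist. \textbf{37}, 3099 (2009).

\bibitem{sontag} E. D. Sontag, J. Nonlinear Sci. \textbf{12}, 553 (2002).

\bibitem{ax} J. Ax, \textit{On Schanuel's conjectures}, Ann. of Math. \textbf{93}, 252 (1971).

\bibitem{bcfn} D. Bl\'azquez-Sanz, G. Casale, J. Freitag and J. Nagloo, \textit{A differential approach to Ax--Schanuel, I}, arXiv:2102.03384.

\bibitem{rosenlicht} M. Rosenlicht, \textit{On Liouville's theory of elementary functions}, Pacific J. Math. \textbf{65}, 485 (1976).

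\bibitem{bm} E. Bierstone and P. D. Milman, Publ. Math. IH\'ES \textbf{67}, 5 (1988).

\bibitem{wilkie} A. J. Wilkie, Selecta Math. (N.S.) \textbf{5}, 397 (1999).

\end{thebibliography}

\end{document}
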